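# Fast Convergence by Imitation in Semi-Anonymous Lipschitz Potential Games with Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-anonymous potential games, variants of log-linear learning come within $\varepsilon$ of the maximum potential in time nearly linear in the number $n$ of players. The known bounds, however, are exponential in the number $s$ of actions. We remove this exponential dependence for games with Lipschitz payoffs, in which utilities lie in $[0,1]$ and one player changes another's utility by at most $\lambda/n$, where $\lambda\ge1$. No concavity is assumed. If players take their trial actions from randomly sampled members of their own population, the convergence time with $m$ populations is $n\,(s/\varepsilon)^{O((m+\lambda/\varepsilon)/\varepsilon)}$. This is polynomial in $s$ for fixed $m$, $\lambda$ and $\varepsilon$. For small $\varepsilon$ and large $n$ and $s$, it is optimal among reversible rules of log-linear type, up to the constant in the exponent. Without Lipschitz payoffs, every algorithm needs exponentially many utility evaluations in the worst case. Finally, if players imitate short forecasts instead of actions, the dependence on $m$ disappears in two classes of games. For fixed $\varepsilon$ and $\lambda$, the time stays linear in $n$. It is polynomial in the number of resources for congestion games with Lipschitz costs and actions of bounded size, and quasi-polynomial in $s$ for dense network potential games.

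## I. Introduction

A common approach to distributed control assigns utilities to the agents so that the system objective becomes the potential of a game [15]. The agents then revise their actions by a simple learning rule. Log-linear learning [4] is the standard choice, because in the long run it favors global maximizers of the potential over other Nash equilibria. That long run can be exponential in the number of agents.

Faster convergence is known for particular coordination games [11], [16]. For general nonconcave objectives, Shah and Shin [18] showed that state-dependent revision rates give nearly linear convergence time when the agents are interchangeable. Borowski and Marden [6] extended this to *semi-anonymous* games, which have several populations of interchangeable agents. Both results assume a Lipschitz potential. Maddux, Ouhamma and Kamgarpour [13] dropped that assumption for one population, and obtained a polynomial in $n$ whose degree is proportional to $s$.

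All three bounds are exponential in the number of actions, and the bound of [6] is also exponential in the number of populations. Resource allocation problems with many resources or many kinds of agents are therefore out of reach. Borowski and Marden ask whether convergence can be fast in $s$, and suggest submodular welfare or binary log-linear learning as possible routes [6, Example 5].

We answer this question for all games with Lipschitz payoffs, without assuming submodularity. Our contributions are the following.

– We analyze a form of binary log-linear learning in which the trial action is usually copied from a random peer. Theorem 1 shows that, with Lipschitz payoffs, its convergence time is linear in $n$ and polynomial in $s$ for fixed $m$, $\lambda$ and $\varepsilon$. The algorithm of [6], [18] needs time exponential in $s$ on such games, for every choice of its noise level (Example 2). A small change to its clock rates also restores polynomial time (Corollary 1).

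– Theorem 2 gives lower bounds for small $\varepsilon$ and large $n$ and $s$. Together with Theorem 1, it shows that the best worst-case convergence time of a reversible log-linear rule is $n\,s^{\Theta((m+\lambda/\varepsilon)/\varepsilon)}$. It also shows that our hypothesis, which is stronger than that of [6], cannot simply be dropped. With only a Lipschitz potential, any algorithm needs $2^{\Omega(s)}$ utility evaluations.

– Theorem 3 dispenses with populations in games with Lipschitz payoffs, provided that payoffs can be estimated from a short forecast which agents store and imitate. It applies to congestion games with Lipschitz, possibly nonmonotone, costs and to dense network games, even if no two agents are alike.

The algorithm of [6], [18] spreads its search uniformly over the aggregate states, and typical aggregate states use most of the actions. Imitation instead concentrates the search on states that descend from a few ancestors. The main step in our proof shows that such states include near-optimal ones, with a probability that is only polynomially small in $s$. A second step bounds the mixing time independently of $s$ and $m$.

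Several ingredients have precedents. Our rule is a Moran process with pairwise comparison [20]. Lember and Watkins [12] derived its stationary distribution when each individual's fitness does not depend on the others. Ergodic theorems and a spectral gap for the limiting Fleming–Viot processes are in [8], [19]. Deterministic imitation dynamics approach the Nash equilibria of potential games [21], but need not select efficient ones. Sparse near-maximizers underlie approximation schemes on the simplex [5], [7]. The plans used in Theorem 3 adapt exhaustive sampling [2] and the block-by-block argument of [9]. What is new here is the convergence time guarantees and the lower bounds.

## II. Semi-Anonymous Potential Games with Lipschitz Payoffs

Let $N=\{1,\dots,n\}$ be the set of agents. Agent $i$ has a finite action set $\mathcal A_i$ and a utility $U_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. All our games are potential games, and we measure the potential $\phi$ per capita:
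$$U_i(a)-U_i(a_i',a_{-i})=n\,[\phi(a)-\phi(a_i',a_{-i})].\tag{1}$$
Hence
$$|\phi(a)-\phi(a')|\le \tfrac1n\,|\{i:a_i\ne a_i'\}|.\tag{2}$$
Up to scaling, (2) is the Lipschitz condition on the potential used in [6], [18]. After adding a constant we may assume $0\le\phi\le1$. Write $\phi^\star=\max\phi$.

**Definition 1.** The game is *semi-anonymous* if $N$ is partitioned into populations $N_1,\dots,N_m$ such that:

(i) the members of $N_\ell$ share an action set $\bar{\mathcal A}_\ell$;

(ii) $\phi$ is unchanged when two members of a population exchange actions.

Every game that is semi-anonymous in the sense of [6] has these properties. We write $n_\ell=|N_\ell|$ and $s_\ell=|\bar{\mathcal A}_\ell|$, and let $s\ge2$ be an upper bound on all $s_\ell$.

**Definition 2** (cf. [3]). Let $\lambda\ge1$. The game has *$\lambda$-Lipschitz payoffs* if $|U_i(a)-U_i(a')|\le\lambda/n$ whenever $a$ and $a'$ differ only in the action of one agent $j\neq i$.

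The *convergence time* $T_\varepsilon$ of a learning process is the least $T$ such that
$$\mathbb E[\phi(a(t))]\ge\phi^\star-\varepsilon$$
for every initial profile and every $t\ge T$. All our processes make at most $n$ revisions per unit time in expectation.

**Example 1.** In a random matching game, $U_i(a)=\frac1n\sum_{j\ne i}M(a_i,a_j)$ for a symmetric matrix $M$ with entries in $[0,1]$. Here $m=\lambda=1$ for every $s$. If $M$ is the adjacency matrix of a graph with clique number $\omega$, then $\phi^\star\to\frac12(1-1/\omega)$ as $n\to\infty$ [17]. Thus our class contains the maximum clique problem. The game of [6, Example 5], for which the question about $s$ was raised, has $m=2$ and $\lambda=1$ when $\phi$ is half the welfare.

The next example shows that even irrelevant actions slow the existing algorithm.

**Example 2.** Fix a smooth nondecreasing function $h:\mathbb R\to[0,1]$ with $h=0$ on $(-\infty,1/2]$ and $h=1$ on $[1,\infty)$. Let $x_b$ be the fraction of all agents playing action $b\in\{1,\dots,s\}$, and set
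$$\phi=\eta\,[\,h(2x_1)+2h(4x_2-3)\,].\tag{3}$$
For a small absolute constant $\eta>0$, marginal contribution utilities give a game with $1$-Lipschitz payoffs.

Take one population with $n\ge11s$ even, and let $\varepsilon=\eta/8$. In Appendix D we show that, for every noise level, the algorithm of [6], [18] has
$$T_\varepsilon\ge\tfrac n{70}\,(5/4)^{(s-1)/2}.$$

## III. Main Results

### A. Imitative Log-Linear Learning

The rule has parameters $\theta\in(0,1]$ and $\beta\ge0$. Each agent has a Poisson clock of rate one. When the clock of $i\in N_\ell$ ticks, the agent selects a trial action $b$.

- With probability $\theta/(n_\ell-1+\theta)$ it *innovates*: $b$ is uniform in $\bar{\mathcal A}_\ell$.
- Otherwise it *copies*: $b$ is the current action of a uniformly chosen other member of $N_\ell$.

As in binary log-linear learning [14], it then accepts $b$ with probability
$$\frac{e^{\beta U_i(b,a_{-i})/n}}{e^{\beta U_i(b,a_{-i})/n}+e^{\beta U_i(a)/n}}.\tag{4}$$
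A revision uses one peer's action and two of the agent's own utility values. The agents keep no memory and observe no counts.

### B. Semi-Anonymous Potential Games

**Theorem 1.** *Consider a semi-anonymous potential game with $\lambda$-Lipschitz payoffs. Let $\varepsilon\in(0,1)$, $\theta=\varepsilon/8$, and*
$$\beta\ge\frac4\varepsilon\Big(m\log s+\frac{8\lambda}{\varepsilon}\log\frac{8s}{\varepsilon}\Big).\tag{5}$$
*Then imitative log-linear learning satisfies*
$$T_\varepsilon\le c_1\,\varepsilon^{-4}e^{3\beta}\,n,\tag{6}$$
*where $c_1$ is an absolute constant. With equality in (5),*
$$T_\varepsilon\le n\,(s/\varepsilon)^{O((m+\lambda/\varepsilon)/\varepsilon)}.$$

The proof is in Appendix C. In [6], the required $\beta$ is of order at least $ms\log(ms)/\varepsilon$, whereas (5) is logarithmic in $s$. The bound is polynomial in $s$ only if $\lambda$ stays bounded. This excludes, for instance, resources whose cost jumps at a load of $n/s$.

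A similar improvement is available within the algorithm of [6]. There, agent $i$ revises at rate $\alpha n/z_i$, where $z_i$ counts the members of its population playing $a_i$, including $i$. It then selects $b\in\mathcal A_i$ with probability proportional to $e^{\beta U_i(b,a_{-i})/n}$. It suffices for the agent to give itself a smaller weight in this count.

**Corollary 1.** *Under the assumptions of Theorem 1, run the algorithm of [6] with the clock rate of $i\in N_\ell$ changed to $\alpha n/(z_i-1+\theta/s_\ell)$, where $\alpha=\theta/(ms^2)$. Then*
$$T_\varepsilon=O\big(m^2s^4\varepsilon^{-2}e^{3\beta}\,n\log(ns/\varepsilon)\big).$$

### C. Lower Bounds

Let $m$ divide $n$. Let $\mathcal G$ be the class of semi-anonymous potential games with $\lambda$-Lipschitz payoffs on $m$ fixed populations of equal size, each with action set $\{1,\dots,s\}$.

**Definition 3.** A *reversible log-linear rule* assigns to each game in $\mathcal G$ a continuous-time Markov chain on $\mathcal A$ such that:

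(i) each transition changes the action of one agent;

(ii) the total transition rate from each profile is at most $n$;

(iii) the chain is reversible with respect to $\pi\propto\rho\,e^{\beta\phi}$, where the positive distribution $\rho$ and the number $\beta\ge0$ are the same for all games in $\mathcal G$.

Both $\rho$ and $\beta$ may depend on $n,m,s,\lambda$ and $\varepsilon$. The definition includes standard and binary log-linear learning, the algorithm of [6], and the two rules above.

**Theorem 2.** *There are absolute constants $c_2,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. In (a) and (b), assume $s\ge(\lambda/\varepsilon)^2$ and $n\ge\lambda/\varepsilon$.*

*(a) For every reversible log-linear rule, some game in $\mathcal G$ has*
$$T_\varepsilon\ge c_2\,n\,s^{c_2(m+\lambda/\varepsilon)/\varepsilon}.$$

*(b) Suppose a randomized algorithm sees the game only through at most $q$ evaluations $U_i(a)$. If its output has expected potential at least $\phi^\star-\varepsilon$ in every game of $\mathcal G$, then $q\ge\frac12s^{c_2(m+\lambda/\varepsilon)}$.*

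*(c) Let $m=1$ and $n\ge s\ge128$. If the guarantee in (b) is also required for games without Lipschitz payoffs, then $q\ge2^{s/64-2}$.*

The proof is in Appendix D. In the range of part (a), Theorem 1 has the optimal dependence on all five parameters, up to the constant in the exponent.

### D. Games without Populations

Theorem 2 rules out a general bound that is polynomial in $m$. For games with more structure, we can avoid populations by changing what is imitated. Dissimilar agents should take different actions, but they can share a forecast of the others' behavior.

**Definition 4.** A *$(\delta,Q)$-forecast system*, with $Q\ge2$, consists of a finite set $\mathcal Y$ and estimates $\hat U_i:\mathcal A_i\times\mathcal Y\to\mathbb R$ with the following property. For every $a\in\mathcal A$ and $S\subseteq N$, at least a fraction $1/Q$ of the forecasts $y\in\mathcal Y$ satisfy
$$\sum_{i\in S}\max_{b\in\mathcal A_i}\big|\hat U_i(b,y)-U_i(b,a_{-i})\big|\le\delta|S|.\tag{7}$$

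Let $J=\lceil16\lambda/\varepsilon\rceil$. Split the agents arbitrarily into blocks $S_1,\dots,S_J$ of size at most $\lceil n/J\rceil$. A *plan* is a list $(y_1,\dots,y_J)\in\mathcal Y^J$. Every agent holds a plan, and an agent $i\in S_j$ plays a maximizer of $\hat U_i(\cdot,y_j)$, with ties broken in a fixed way.

The agents revise their plans by imitative log-linear learning, as a single population with action set $\mathcal Y^J$. In (4), an agent compares the true utilities of the actions that the two plans prescribe for it.

**Theorem 3.** *Consider a potential game, not necessarily semi-anonymous, with $\lambda$-Lipschitz payoffs and an $(\varepsilon/32,Q)$-forecast system, where $\varepsilon\in(0,1)$. If $\theta=\varepsilon/8$ and $\beta=(4J/\varepsilon)\log Q$, then from any initial plans*
$$T_\varepsilon\le c_1\varepsilon^{-4}\,Q^{12J/\varepsilon}\,n=n\,Q^{O(\lambda/\varepsilon^2)}.$$

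The proof is in Appendix E.

## IV. Illustrative Examples

We apply Theorem 3 to two classes of games. In both, agent $i$ computes $\hat U_i$ from its own utility function alone.

**Example 3 (Heterogeneous congestion games).** Let $R$ be a set of resources, and let each $\mathcal A_i$ be any family of subsets of $R$ of size at most $d$. Suppose
$$U_i(a)=v_i(a_i)+\sum_{r\in a_i}g_r(|a|_r/n)\in[0,1].$$
Here $|a|_r$ is the number of users of $r$, the private values $v_i$ are arbitrary, and each $g_r:[0,1]\to\mathbb R$ is $(\lambda/d)$-Lipschitz. The $g_r$ need not be monotone. This is a potential game with $\lambda$-Lipschitz payoffs.

Put $\kappa=\varepsilon/(64\lambda)$ and assume $n\ge1/\kappa$. A forecast is a vector $y\in[0,1]^R$ whose entries are multiples of $\kappa$ and sum to at most $d$. There are at most $Q=(|R|+1)^{d/\kappa}$ forecasts. Set
$$\hat U_i(b,y)=v_i(b)+\sum_{r\in b}g_r(y_r).$$
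Rounding the true loads down gives a forecast whose error is at most $\lambda(\kappa+1/n)\le\varepsilon/32$ for every agent. Hence
$$T_\varepsilon\le n\,(|R|+1)^{O(d\lambda^2/\varepsilon^3)}.$$
The number of distinct kinds of agents does not appear. The bound of [6] is exponential both in that number and in the number of actions.

**Example 4 (Dense network games).** Let every agent have actions $\{1,\dots,s\}$ and utility
$$U_i(a)=v_i(a_i)+\frac1n\sum_jM_{ij}(a_i,a_j).$$
Assume $M_{ii}=0$ and $M_{ij}(b,b')=M_{ji}(b',b)$, and let all $v_i$ and $M_{ij}$ take values in $[0,1/2]$. Each pair of agents may play a different game, so coordination and anti-coordination can be mixed freely. This is a potential game with $\lambda=1$. The factor $1/n$ makes our additive guarantee informative for dense networks.

A forecast is a list of $k$ pairs $(j_u,b_u)$ of an agent and an action. Set
$$\hat U_i(b,y)=v_i(b)+\frac1k\sum_{u=1}^kM_{ij_u}(b,b_u).$$
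Let $\delta=\varepsilon/32$ and $k=\lceil2\delta^{-2}\log 2s\rceil$, and fix $a$ and $S$. Suppose the $j_u$ are independent and uniform, and $b_u=a_{j_u}$. By Hoeffding's lemma, each maximum in (7) has mean at most $\sqrt{\log(2s)/(2k)}\le\delta/2$. By Markov's inequality, (7) holds with probability at least $1/2$.

Given its agents, a uniform forecast lists their true actions with probability $s^{-k}$. We may therefore take $Q=2s^k$, which gives
$$T_\varepsilon\le n\exp\big(O(\varepsilon^{-4}\log^2s)\big).$$

## V. Conclusion

In semi-anonymous potential games with Lipschitz payoffs, imitation with rare innovation reaches a near-maximal potential in time linear in $n$ and polynomial in $s$, for fixed $m$, $\lambda$ and $\varepsilon$. In the range of Theorem 2, its exponent has the optimal order among reversible log-linear rules. Imitating forecasts extends fast convergence to the heterogeneous games of Section IV.

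The constants in our exponents are large. We also leave open whether a comparably simple memoryless rule outside Definition 3 can close the factor $1/\varepsilon$ between the exponents in parts (a) and (b) of Theorem 2.

## Appendix

### A. Markov chain preliminaries

Let $L$ be the rate matrix of a finite chain that is reversible with respect to a positive distribution $\pi$. Define
$$\mathcal E(g)=\tfrac12\sum_{a\ne a'}\pi(a)L(a,a')\big(g(a)-g(a')\big)^2,\qquad \operatorname{gap}(L)=\inf_{g\text{ nonconstant}}\frac{\mathcal E(g)}{\operatorname{Var}_\pi g}.$$
We write $D(\cdot:\cdot)$ for relative entropy, and use four standard facts [1].

**(P1)** If the total variation distance to $\pi$ is $O(e^{-\kappa t})$ from every state, then $\operatorname{gap}(L)\ge\kappa$.

**(P2)** If $\mu$ is a nonnegative measure of mass $|\mu|\le1$ and $\mu\le e^H\pi$, then
$$\big\|\mu e^{tL}-|\mu|\pi\big\|_{TV}\le e^{H/2-t\operatorname{gap}(L)}.$$

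**(P3)** Let $L_0$ be reversible with respect to $\rho$. Suppose $\pi(a)L(a,a')\ge A\rho(a)L_0(a,a')$ for all $a\ne a'$, and $\pi\le A'\rho$. Then $\operatorname{gap}(L)\ge(A/A')\operatorname{gap}(L_0)$ (cf. [10]).

**(P4)** Suppose $g\not\equiv0$ vanishes outside a set $B$. Then, from some initial distribution, the chain stays in $B$ throughout $[0,t]$ with probability at least $\exp(-t\,\mathcal E(g)/\mathbb E_\pi g^2)$.

For (P4), start from the distribution proportional to $\psi\pi$, where $\psi\ge0$ is a principal eigenfunction of the chain killed on leaving $B$.

### B. Notation and the stationary distribution

Number the members of each population. Let $\rho$ be the law of the following Pólya urn, run independently in each population. For $j=0,\dots,n_\ell-1$, member $j+1$ takes a uniform action with probability $\theta/(j+\theta)$. Otherwise it copies a uniformly chosen predecessor.

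Put $\gamma=\theta/s_\ell$. Consider a list of actions for the first $k$ members whose $d$ distinct actions have multiplicities $z_1,\dots,z_d$. Its probability is
$$\frac{\prod_{u=1}^d\gamma(\gamma+1)\cdots(\gamma+z_u-1)}{\theta(\theta+1)\cdots(\theta+k-1)}\ \ge\ \frac{(\theta/s)^d\prod_u(z_u-1)!}{\theta\,k!}.\tag{8}$$
Thus $\rho$ is exchangeable within populations. For $i\in N_\ell$,
$$\rho(a_i=b\mid a_{-i})=\frac{|\{j\in N_\ell\setminus\{i\}:a_j=b\}|+\theta/s_\ell}{n_\ell-1+\theta},\tag{9}$$
which is exactly the law of agent $i$'s trial action.

**Lemma 1.** *Consider any potential game whose populations have common action sets. Imitative log-linear learning is reversible with respect to $\pi=\rho e^{\beta\phi}/Z$, where $Z=\mathbb E_\rho e^{\beta\phi}$. If $\beta>0$ and a distribution $\nu$ satisfies $\nu\le e^H\rho$, then*
$$\mathbb E_\pi\phi\ge\mathbb E_\nu\phi-H/\beta.$$

*Proof.* Let $L$ be the rate matrix of the process. Let $L_0$ be the rate matrix obtained by accepting every trial action. By (9), $L_0$ is reversible with respect to $\rho$. By (1) and (4), for $a\neq a'$,
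$$\pi(a)L(a,a')=\frac{\rho(a)L_0(a,a')}{Z\,\big(e^{-\beta\phi(a)}+e^{-\beta\phi(a')}\big)},\tag{10}$$
which is symmetric in $a$ and $a'$. For the second claim, Jensen's inequality gives
$$\beta\,\mathbb E_\pi\phi=\log Z+D(\pi:\rho)\ge\log Z\ge\log\mathbb E_\nu e^{\beta\phi}-H\ge\beta\,\mathbb E_\nu\phi-H.\qquad\blacksquare$$

### C. Proof of Theorem 1

We use two lemmas. The first finds a near-optimal distribution with small density relative to $\rho$. The second bounds the mixing time.

**Lemma 2.** *Consider a semi-anonymous potential game with $\lambda$-Lipschitz payoffs. For every $K>0$ there is a distribution $\nu$ with*
$$\nu\le s^m(s/\theta)^K\rho\qquad\text{and}\qquad\mathbb E_\nu\phi\ge\phi^\star-\theta-\lambda/K.$$

*Proof.* **Step 1, Second differences.** Let $F$ and $F'$ be disjoint sets of agents in one population, and fix the actions of all other agents. Let $\psi(b,b')$ be the potential when all of $F$ plays $b$ and all of $F'$ plays $b'$. Then
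$$|\psi(b,b)+\psi(b',b')-\psi(b,b')-\psi(b',b)|\le2\lambda|F||F'|/n^2.\tag{11}$$
To see this, switch the agents one at a time. The expression telescopes into $|F||F'|$ mixed differences, each involving one agent of $F$ and one of $F'$. By (1) and Definition 2, each has absolute value at most $2\lambda/n^2$.

**Step 2, Founders.** Fix a maximizer $a^\star$ of $\phi$. For $k=(k_1,\dots,k_m)$ with $1\le k_\ell\le n_\ell$, define $\nu_k$ by the following procedure, run independently in each population.

1. Permute the actions of $a^\star$ uniformly at random.
2. Keep the actions of the first $k_\ell$ members, whom we call *founders*.
3. Generate the remaining actions by continuing the urn.

If $k_\ell=n_\ell$ for all $\ell$, then $\mathbb E_{\nu_k}\phi=\phi^\star$ by semi-anonymity.

**Step 3, Removing one founder.** We bound the loss in expected potential when $k_\ell$ is lowered from $j+1$ to $j\ge1$.

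With $j+1$ founders, let the family $F_u$ consist of founder $u$ and all members descended from it by copying. The families are independent of the founders' actions. Their sizes are exchangeable and sum to at most $n_\ell$. Hence, for $u\le j$,
$$\mathbb E|F_{j+1}|\le\frac{n_\ell}{j+1},\qquad\mathbb E\big[|F_u||F_{j+1}|\big]\le\frac{n_\ell^2}{j(j+1)}.$$

To obtain a sample with $j$ founders, let member $j+1$ redraw its action from the urn, and pass the new action to all of $F_{j+1}$. It takes a uniform action with probability at most $\theta/j$. In that case the loss is at most $|F_{j+1}|/n$ by (2).

Suppose instead that it copies founder $u$. Let $b,b'$ be the original actions of founders $u$ and $j+1$, in unspecified order, and condition on everything except that order. The two orders are equally likely. With $F=F_u$ and $F'=F_{j+1}$, the expected change in potential is therefore
$$\tfrac12[\psi(b,b)-\psi(b,b')]+\tfrac12[\psi(b',b')-\psi(b',b)].$$
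By (11), this is at least $-\lambda|F_u||F_{j+1}|/n^2$.

Combining the two cases, the expected loss is at most
$$\frac{\theta\,(n_\ell/n)+\lambda\,(n_\ell/n)^2}{j(j+1)}.$$

Now take $k_\ell=\min\{n_\ell,\lceil Kn_\ell/n\rceil\}$ and $\nu=\nu_k$. If $k_\ell=n_\ell$, population $\ell$ causes no loss. Otherwise we sum over $j\ge k_\ell$, using $\sum_{j\ge k_\ell}1/(j(j+1))=1/k_\ell$. Its loss is then at most $(n_\ell/n)(\theta+\lambda/K)$. Summing over $\ell$ proves the bound on $\mathbb E_\nu\phi$.

**Step 4, The density.** Given the founders' actions, $\nu$ and $\rho$ have the same conditional law. Under $\nu$ the founders of a population are exchangeable. So a list of their actions with multiplicities $z_1,\dots,z_d$ has probability at most $\prod_uz_u!/k_\ell!$.

By (8), and since $z\le2^{z-1}$ and $s/\theta\ge2$, population $\ell$ contributes to $\nu/\rho$ a factor of at most
$$\theta(s/\theta)^d\prod_uz_u\le\theta(s/\theta)^d\,2^{k_\ell-d}\le s\,(s/\theta)^{k_\ell-1}.$$
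Finally, $\sum_\ell(k_\ell-1)\le K$. $\blacksquare$

The next lemma needs neither Definition 1(ii) nor Lipschitz payoffs.

**Lemma 3.** *Consider any potential game with utilities in $[0,1]$ whose populations have common action sets. Let $\delta\in(0,1)$. From every initial profile, the law of $a(t)$ is within $\delta$ of $\pi$ in total variation for all*
$$t\ge C\,ne^{3\beta}/(\theta\delta)^2,$$
*where $C$ is an absolute constant.*

*Proof.* We first bound the spectral gap. We then show that the process soon reaches a law that is mostly dominated by a bounded multiple of $\pi$.

**Step 1, The spectral gap.** Run two copies of $L_0$ with the same clocks, sampled peers and innovations. Let $\Delta_\ell$ count the members of $N_\ell$ whose actions differ in the two copies. Then
$$\frac d{dt}\mathbb E\Delta_\ell=\Big(\frac{n_\ell-1}{n_\ell-1+\theta}-1\Big)\mathbb E\Delta_\ell\le-\frac\theta n\,\mathbb E\Delta_\ell.$$
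By (P1), $\operatorname{gap}(L_0)\ge\theta/n$. Since $0\le\phi\le1$, equation (10) allows us to apply (P3) with $A=1/(2Z)$ and $A'=e^\beta/Z$. This gives
$$\operatorname{gap}(L)\ge\theta e^{-\beta}/(2n).\tag{12}$$

**Step 2, The initial lineages die out.** Mark all agents *old* at time zero. An agent that accepts an innovation becomes *new*. An agent that accepts a copied action takes the mark of the copied agent. These conventions apply even if the action does not change. Let $\tau$ be the first time at which all agents are new. After $\tau$ they remain new.

Fix a population, and put $r=n_\ell$ and $w=r-1+\theta$. All acceptance probabilities lie in $[p,e^{\beta/n}p]$, where $p=1/(1+e^{\beta/n})$. When the population has $j$ old members, this number

- increases at rate at most $e^{\beta/n}p\,j(r-j)/w$;
- decreases at rate at least $p\,j(r-j+\theta)/w$.

For $1\le j\le r$ define
$$g_j=\frac1r\Big(\frac1\theta+\sum_{u=j}^{r-1}\frac1u\Big),\qquad V(j)=\frac wp\sum_{u=1}^je^{\beta(r-u)/n}g_u,$$
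and let $V(0)=0$. For $j\ge1$, the drift of $V$ is at most
$$-je^{\beta(r-j)/n}\big[(r-j)(g_j-g_{j+1})+\theta g_j\big]\le-j\Big[\frac{r-j}{rj}+\frac1r\Big]=-1.$$
For $j=r$, the term involving $g_{j+1}$ is absent.

Since $\sum_jg_j\le2/\theta$, the expected time until this population has no old member is at most $V(r)\le4re^\beta/\theta$. Summing over populations gives $\mathbb E\tau\le4ne^\beta/\theta$. Hence
$$\Pr(\tau>t_0)\le\delta/3,\qquad t_0:=12ne^\beta/(\theta\delta).$$

**Step 3, Comparison with $\beta=0$.** The *history* up to $t_0$ records the clock ticks, the identities of the sampled peers, the innovations, and the acceptance decisions. Let $P$ be its law, and let $P_0$ be its law when $\beta=0$.

Under $P_0$, the history is independent of the initial profile. The history determines whether $\tau\le t_0$, and on that event it also determines $a(t_0)$. Comparing with a start from the stationary law $\rho$, we obtain
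$$P_0\big(a(t_0)=a,\ \tau\le t_0\big)\le\rho(a)\qquad\text{for all }a.\tag{13}$$

The laws $P$ and $P_0$ differ only in the acceptance decisions. Each has probability $1/(1+e^{-u})$ under $P$ for some $|u|\le\beta/n$, and probability $1/2$ under $P_0$. The relative entropy of these two coins vanishes at $u=0$, and its derivative has absolute value at most $|u|/4$. It is therefore at most $u^2/8$. There are $nt_0$ ticks in expectation, so the chain rule gives
$$D(P:P_0)\le nt_0\,\frac{\beta^2}{8n^2}=\frac{3\beta^2e^\beta}{2\theta\delta}=:D_0.$$

Let $\Lambda=dP/dP_0$. Since $x\log x\ge-1$, we have $\mathbb E_P(\log\Lambda)_+\le D_0+1$. With $H=3(D_0+1)/\delta$, Markov's inequality gives $P(\Lambda>e^H)\le\delta/3$. Define
$$\mu(a)=P\big(a(t_0)=a,\ \tau\le t_0,\ \Lambda\le e^H\big).$$
This measure has mass at least $1-2\delta/3$. By (13), $\mu\le e^H\rho\le e^{H+\beta}\pi$.

**Step 4, Combining the bounds.** The part of the law of $a(t_0)$ not included in $\mu$ contributes at most $2\delta/3$ to the distance at any later time. By (P2) and (12), $\mu$ contributes at most $\delta/3$ once
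$$t\ge t_0+\frac{2ne^\beta}\theta\Big(H+\beta+\log\frac3\delta\Big).$$
As $1+\beta^2\le e^\beta$, the right side is at most $Cne^{3\beta}/(\theta\delta)^2$. $\blacksquare$

*Proof of Theorem 1.* Apply Lemma 2 with $K=8\lambda/\varepsilon$. By (5), $H=m\log s+K\log(s/\theta)$ satisfies $H/\beta\le\varepsilon/4$. Lemma 1 then gives
$$\mathbb E_\pi\phi\ge\phi^\star-\varepsilon/8-\varepsilon/8-\varepsilon/4=\phi^\star-\varepsilon/2.$$
Since $0\le\phi\le1$, Lemma 3 with $\delta=\varepsilon/2$ yields (6). $\blacksquare$

*Proof of Corollary 1.* For $z\ge1$ we have $z/(z-1+\theta/s_\ell)\le s/\theta$. The total revision rate is therefore at most $\alpha n\,ms^2/\theta=n$.

By (9), the product of $\rho(a)$ and the clock rate of $i\in N_\ell$ is $\alpha n\rho(a_{-i})/(n_\ell-1+\theta)$. This does not depend on $a_i$, so the new chain $L'$ is reversible with respect to the same $\pi$. If $a$ and $a'$ differ only at $i$, then
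$$\pi(a)L'(a,a')\ge\frac{\alpha e^{-\beta}}{sZ}\,\rho(a_{-i})\ge\frac{\alpha e^{-\beta}}{sZ}\,\rho(a)L_0(a,a').$$
By (P3), $\operatorname{gap}(L')\ge\theta^2e^{-2\beta}/(ms^3n)$.

By symmetry, the action counts of the populations form a reversible chain, and its gap is at least as large. By (8), each of its states has stationary probability at least $e^{-\beta}(\theta/(sn))^{ms}$. By (P2), the counts are within $\varepsilon/2$ of stationarity after the stated time. The counts determine $\phi$, and $\mathbb E_\pi\phi\ge\phi^\star-\varepsilon/2$ as before. $\blacksquare$

### D. Proof of Theorem 2

Let $nx_{\ell b}$ be the number of members of $N_\ell$ playing $b$, and let $x_b=\sum_\ell x_{\ell b}$. Let $f\ge0$ be a smooth function on $\mathbb R^{ms}$ whose first partial derivatives lie in $[0,1]$. For $i\in N_\ell$, define
$$U_i(a)=n\big[f(x)-f(x-e_{\ell a_i}/n)\big],$$
where $e_{\ell b}$ denotes a coordinate vector.

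These utilities lie in $[0,1]$ and define a semi-anonymous game with potential $f$. They vanish wherever $f$ does. If all second partial derivatives of $f$ are at most $\lambda/2$ in absolute value, the payoffs are $\lambda$-Lipschitz. We fix $\eta$ so that (3) meets these conditions with $\lambda=1$.

We will show that a well-hidden maximum forces $\beta$ to be large. The next lemma shows that a large $\beta$ makes the local maximum in (3) hard to leave. In this appendix $\rho$ is arbitrary, and again $Z=\mathbb E_\rho e^{\beta\phi}\ge1$.

**Lemma 4.** *Let $n\ge8$ and $\varepsilon\le\eta/8$. In the game (3), every reversible log-linear rule has*
$$T_\varepsilon\ge\frac n{64}\,e^{\eta\beta}\,\rho(x_1\ge1/2).$$

*Proof.* Here $\phi^\star=2\eta$, while $\phi\le\eta$ on $B=\{x_1>1/8\}$. The function $g=\min\{1,(8x_1-1)_+\}$ vanishes outside $B$.

A transition changes $g$ by at most $8/n$. If it changes $g$ at all, one of its endpoints lies in the band $1/8\le x_1\le1/4$. There $\phi=0$, so the band has $\pi$-measure at most $1/Z$. By reversibility and the bound on the total rate,
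$$\mathcal E(g)\le\frac{64}{nZ}.$$
On $\{x_1\ge1/2\}$ we have $g=1$ and $\phi=\eta$, so
$$\mathbb E_\pi g^2\ge e^{\eta\beta}\rho(x_1\ge1/2)/Z.$$

Let $\kappa=\mathcal E(g)/\mathbb E_\pi g^2$. By (P4), some initial distribution gives $\phi^\star-\mathbb E\phi(a(t))\ge\eta e^{-\kappa t}$. This exceeds $\varepsilon$ for all $t\le1/\kappa$. $\blacksquare$

*Proof of Theorem 2.* **Step 1, Hidden maxima.** Consider potentials $f=4\varepsilon\,h(\sigma)$, where either
$$\sigma=\sum_{\ell=1}^mx_{\ell b_\ell}\qquad\text{or}\qquad\sigma=\frac1k\sum_{b\in S}h(2kx_b).\tag{14}$$
In the first family, $b_1,\dots,b_m$ are independent uniform actions. In the second, $S$ is a uniform set of $k\le\min\{n,s/16\}$ actions.

Every such potential has maximum $4\varepsilon$. For the second family, this is attained by placing at least $\lfloor n/k\rfloor\ge n/(2k)$ agents on each action of $S$.

There is an absolute constant $C_0\ge8$ such that the first partial derivatives of $f$ lie in $[0,C_0\varepsilon]$, and the second partial derivatives are bounded by $C_0\varepsilon$ in the first family and $C_0\varepsilon k$ in the second. For (a) and (b), take $k=\lfloor\lambda/(2C_0\varepsilon)\rfloor$. If $\varepsilon_0$ is small enough, then $1\le k\le n$ and $s\ge\max\{256k^2,4^6\}$, and both families lie in $\mathcal G$.

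**Step 2, A fixed profile rarely finds the maximum.** Fix a profile. If $f>0$ there, then $\sigma>1/2$.

In the first family, this requires more than $m/3$ populations to have over a quarter of their members on $b_\ell$. Each does so with probability at most $4/s$. Hence
$$\Pr(f>0)\le2^m(4/s)^{m/3}\le s^{-m/6}.$$

In the second family, it requires more than $k/2$ actions $b\in S$ to have $x_b>1/(4k)$. Fewer than $4k$ actions have this property. Hence
$$\Pr(f>0)\le2^k(4k/s)^{k/2}=(16k/s)^{k/2},\tag{15}$$
which is at most $s^{-k/4}$ for our choice of $k$.

Use the family with the smaller bound, and call that bound $\xi$. Then $\xi\le1/4$, and $\xi\le s^{-c(m+\lambda/\varepsilon)}$ for an absolute constant $c>0$.

**Step 3, Parts (b) and (c).** Run the algorithm with every evaluation answered by zero. It queries or outputs at most $q+1$ profiles, which are independent of $f$. With probability at least $1-(q+1)\xi$, the potential $f$ vanishes at all of them. The true run is then identical, and its output has potential zero.

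The guarantee therefore forces $3\varepsilon\le4\varepsilon(q+1)\xi$. Since $\xi\le1/4$, this gives $q\ge1/(2\xi)$, proving (b).

For (c), no bound on second derivatives is needed. Use the second family with $k=\lfloor s/64\rfloor$. By (15) we may take $\xi=2^{-k}\le1/4$, and the same argument gives $q\ge2^{k-1}\ge 2^{s/64-2}$.

**Step 4, Part (a).** We may assume that $T_\varepsilon$ is finite in every game of $\mathcal G$. Starting from $\pi$ then shows that $\mathbb E_\pi\phi\ge\phi^\star-\varepsilon$. For every potential in (14), it follows that
$$3/4\le\pi(f>0)\le e^{4\varepsilon\beta}\rho(f>0).\tag{16}$$

Averaging (16) over the chosen family gives $e^{4\varepsilon\beta}\ge3/(4\xi)\ge\xi^{-1/2}$. Applying (16) with $b_1=\dots=b_m=1$ gives $\rho(x_1\ge1/2)\ge\frac34e^{-4\varepsilon\beta}$.

Take $\varepsilon_0\le\eta/8$. By Lemma 4, the game (3) has
$$T_\varepsilon\ge\frac{3n}{256}\,e^{(\eta-4\varepsilon)\beta}\ge\frac{3n}{256}\,e^{\eta\beta/2}\ge\frac{3n}{256}\,\xi^{-\eta/(16\varepsilon)}.$$
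This proves (a). $\blacksquare$

*Proof of the bound in Example 2.* With $m=1$ and $\alpha=1/s$, the algorithm of [6], [18] is a reversible log-linear rule with $\rho(a)\propto\prod_b(nx_b)!$. Under this $\rho$ the vector of counts is uniform, so
$$\rho(nx_b\ge j)=\prod_{u=1}^{s-1}\frac{n-j+u}{n+u}.$$
For even $n\ge11s$, this gives $\rho(x_1\ge1/2)\ge2^{-(s-1)}$ and $\rho(x_2>7/8)\le5^{-(s-1)}$.

Since $\phi\le\eta$ unless $x_2>7/8$, a finite $T_{\eta/8}$ requires $\pi(x_2>7/8)\ge7/8$. Hence $e^{2\eta\beta}\ge\frac78\,5^{s-1}$, and Lemma 4 gives the stated bound. $\blacksquare$

### E. Proof of Theorem 3

**Step 1, Many plans are near-optimal.** Let $a^0$ maximize $\phi$, and fix a plan $(y_1,\dots,y_J)$. Obtain $a^j$ from $a^{j-1}$ by giving the agents of $S_j$ the actions that the plan prescribes. Then $a^J$ is the profile played when everyone holds this plan.

Call the plan *good* if, for every $j$, the forecast $y_j$ satisfies (7) with $a=a^{j-1}$, $S=S_j$ and $\delta=\varepsilon/32$. Since $a^{j-1}$ depends only on $y_1,\dots,y_{j-1}$, a uniform plan is good with probability at least $Q^{-J}$.

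For a good plan, switch the $r=|S_j|$ agents of block $j$ one at a time. Each maximizes its estimated utility. Evaluated at $a^{j-1}$, its switch therefore loses at most twice its term in (7). If $u$ members of the block have already switched, the Lipschitz condition adds at most $2\lambda u/n$ to this loss. By (1) and $r-1\le n/J$,
$$n\,[\phi(a^{j-1})-\phi(a^j)]\le2\delta r+\frac{\lambda r(r-1)}n\le r\Big(2\delta+\frac\lambda J\Big)\le\frac{r\varepsilon}8.$$
Summing over the blocks gives $\phi(a^J)\ge\phi^\star-\varepsilon/8$.

**Step 2, Imitation selects them.** The choice of plans is itself a potential game, with utilities in $[0,1]$ and common action set $\mathcal Y^J$. Its potential is $\phi$ evaluated at the prescribed actions. Lemmas 1 and 3 therefore apply.

Let $\rho$ be the urn law on plans, and let $\nu$ be $\rho$ conditioned on agent 1 holding a good plan. That agent's plan is uniform under $\rho$, so $\nu\le Q^J\rho$.

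By exchangeability, given agent 1's plan, each other agent holds the same plan with probability at least $1/(1+\theta)$. The expected fraction holding a different plan is thus at most $\theta$. By (2) and Step 1,
$$\mathbb E_\nu\phi\ge\phi^\star-\varepsilon/8-\theta=\phi^\star-\varepsilon/4.$$
Lemma 1 with $H=J\log Q$ gives $\mathbb E_\pi\phi\ge\phi^\star-\varepsilon/2$. Lemma 3, applied with accuracy $\varepsilon/2$, completes the proof. $\blacksquare$
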